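# A Short Privacy Proof for the k-Anonymity Server

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the main theorem of Epasto, Graney, Mao, Munoz Medina, Pál and Sotakova [1, Theorem 4.2] on the FLEDGE k-anonymity server. The server runs the AboveThreshold algorithm [2] for $w$ steps, adding one noise to the threshold and a fresh noise to each count. Suppose the two kinds of noise hide a unit shift with parameters $(\varepsilon_1,\delta_1)$ and $(\varepsilon_2,\delta_2)$. The theorem says that the algorithm is $(\varepsilon_1+\varepsilon_2,\,(w+1)(\delta_1+\delta_2))$-differentially private.

We prove this from the definitions, under the same hypotheses, and with the smaller additive term $\delta_1+w\delta_2$. The theorem also has an accuracy clause, which as printed fails for outputs that only repeat an earlier *true*. We prove that clause for all other outputs, and give a counterexample and a replacement bound for the repeats.

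The proof in [1] follows Dwork and Roth [2]. It shifts two noises at once, by amounts that depend on a maximum of noisy counts. The simplest earlier arguments we know, and the closest to ours, are those of Lyu, Su and Li [3, Theorem 5] and Barthe et al. [4]. They analyze AboveThreshold with Laplace noise, and shift the threshold by a constant. We take the choice of that constant, 0 or 1, from [3].

Bounded noise, which is the subject of [1], forces $\delta_1,\delta_2>0$. Applying the two shifts in succession then multiplies one $\delta$ by the other $e^{\varepsilon}$. The usual remedy is the composition argument for approximate privacy, which [1] carries out inside a double integral. The proof here does not need it. In a comparison with a threshold, all of $\delta_2$ can be charged to the top $\delta_2$-quantile of the count noise. Once that tail is removed, the theorem is a chain of three inequalities: a union bound, a step that varies only the threshold noise, and a step that varies only one count noise.

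Several ingredients have precedents. Setting aside probability $\delta$ to obtain a pure bound is a familiar principle (see [2, Lemma 3.17]), and Cohen and Lyu [5] likewise pay one $\delta$ per query in their target-charging analysis. Liu et al. [6] observed, for pure privacy, that only tail probabilities of the count noise matter. Zhu and Wang [7] treat general noise under Rényi differential privacy. We have not seen the quantile cut used to replace composition.

Section 2 fixes notation, and Section 3 recalls how the server restarts AboveThreshold. Section 4 contains the theorem and its proof. Section 5 explains the correction to the accuracy clause.

## 2 Preliminaries

We use the model of [1], with one interest group, steps $0,\dots,T-1$, a window size $w\ge 1$ and a threshold $k$.

### 2.1 Input datasets

A dataset is a set of events $Join(u,t)$, each recording that user $u$ joined at step $t$. Let $S_{agg}[i,j]$ be the number of distinct users who have a join at some step in $[i,j]$. The *count* at step $t$ is
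$$c_t=S_{agg}[t-w+1,t].$$

**Definition 2.1** (Neighboring Datasets). *Two datasets are neighbors if adding a single join to one of them gives the other.*

Inequalities between vectors, and sums of a vector and a number, are taken coordinatewise. One more join adds at most one user to each window and removes none. This gives the only fact about the data that the privacy proof uses.

**Observation 2.2.** *The count vectors $c,c'$ of two neighbors satisfy $c'\le c\le c'+1$ or $c'\le c+1\le c'+1$.*

### 2.2 Algorithm Output

At step $t$ the server publishes a boolean $o_t$, its noisy answer to whether $c_t\ge k$.

### 2.3 Differential Privacy

**Definition 2.3** (Differential Privacy). *An algorithm is $(\varepsilon,\delta)$-DP if its outputs $O,O'$ on any ordered pair of neighbors satisfy, for every set $\mathcal O$,*
$$\Pr[O\in\mathcal O]\le e^{\varepsilon}\Pr[O'\in\mathcal O]+\delta.$$

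## 3 Above Threshold with Periodic Restart

The server divides time into blocks of $w$ steps, starting at $s=0,w,2w,\dots$. It answers the block starting at $s$ with an independent instance $AT_s$ of AboveThreshold.

A join at step $t$ can change only $c_t,\dots,c_{t+w-1}$, so it affects at most two instances. The privacy parameters of independent algorithms add [2, Theorem 3.16]. Hence the server is $(2\varepsilon,2\delta)$-DP whenever each instance is $(\varepsilon,\delta)$-DP. This is Corollary 3.1 of [1], recalled only for context. The main theorem concerns a single instance, and its proof uses nothing from this section.

## 4 AboveThreshold Algorithm

Let $I=\{s,\dots,\min(s+w-1,T-1)\}$ be the block of $AT_s$. We draw all the noise at the start, which does not change the distribution of the output.

> **Algorithm 1:** AboveThreshold $AT_s$
>
> **Input:** counts $(c_t)_{t\in I}$, threshold $k$, noise distributions $\rho_1,\rho_2$.
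>
> 1. Independently draw $\nu\sim\rho_1$ and $\nu_t\sim\rho_2$ for $t\in I$.
> 2. Output *false* before the first step $t$ with $c_t+\nu_t\ge k+\nu$.
> 3. Output *true* at that step, if it exists, and at all later steps of $I$.

Here is the noise condition of [1], written with probabilities in place of integrals.

**Definition 4.1.** *A random variable $Z$ with a density is bound$(\varepsilon,\delta,A,1)$ if $|Z|\le A$ almost surely and, for every measurable $B\subseteq\mathbb R$ and every $b\in\{-1,0,1\}$,*
$$\Pr[Z\in B]\le e^{\varepsilon}\Pr[Z-b\in B]+\delta .$$

We take $\varepsilon,\delta\ge0$, and allow $A=\infty$ so that Laplace noise is included.

**Theorem 4.2.** *Let $\rho_j$ be bound$(\varepsilon_j,\delta_j,A_j,1)$ for $j=1,2$, and put $\varepsilon=\varepsilon_1+\varepsilon_2$ and $A=A_1+A_2$.*

1. *$AT_s$ is $(\varepsilon,\ \delta_1+w\delta_2)$-DP. In particular, it is $(\varepsilon,\ (w+1)(\delta_1+\delta_2))$-DP.*
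2. *Almost surely, $c_t\le k+A$ at every step with output false, and $c_t\ge k-A$ at the first step with output true.*

*Proof.* Part 2 holds because $|\nu-\nu_t|\le A$ almost surely. For part 1 we may assume $\delta_2<1$.

Since $\rho_2$ has a density, there is a $q\le\infty$ with $\Pr[\nu_t>q]=\delta_2$. For every real $z$, Definition 4.1 with $B=[z-1,\infty)$ and $b=1$ gives
$$\Pr[z-1\le\nu_t\le q]=\max\big(0,\ \Pr[\nu_t\ge z-1]-\delta_2\big)\le e^{\varepsilon_2}\Pr[\nu_t\ge z].\tag{1}$$
Let $G$ be the event that $\nu_t\le q$ for all $t\in I$.

For any vector $x$, let $\tau(x)$ be the first $t\in I$ with $x_t+\nu_t\ge k+\nu$, or $\infty$ if there is none. The output on counts $c$ is determined by $\tau(c)$.

Let $c,c'$ be the counts of two neighbors, in either order. By Observation 2.2 there is a $b\in\{0,1\}$ such that $x=c+b$ satisfies $c'\le x\le c'+1$. Part 1 follows once we show that, for every $R\subseteq I\cup\{\infty\}$,
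$$
\begin{aligned}
\Pr[\tau(c)\in R]
&\le \Pr[\tau(c)\in R,\ G]+w\delta_2\\
&\le e^{\varepsilon_1}\Pr[\tau(x)\in R,\ G]+\delta_1+w\delta_2\\
&\le e^{\varepsilon_1+\varepsilon_2}\Pr[\tau(c')\in R]+\delta_1+w\delta_2 .
\end{aligned}
$$

The first inequality is a union bound.

For the second, fix values of $(\nu_t)_{t\in I}$ that satisfy $G$, and let $B$ be the set of values of $\nu$ for which $\tau(c)\in R$. Raising every count by $b$ is the same as lowering the threshold by $b$, so $\tau(x)\in R$ exactly when $\nu-b\in B$. Apply Definition 4.1 to $\nu$ and average over the fixed values.

For the third, it suffices to show that $\Pr[\tau(x)=t,\ G]\le e^{\varepsilon_2}\Pr[\tau(c')=t]$ for each $t\in R$. Since $x\ge c'$, we always have $\tau(x)\le\tau(c')$, which settles $t=\infty$. For $t\in I$, fix every noise except $\nu_t$. This determines whether $\tau(c')<t$, and in that case neither event can occur. Otherwise put $z=k+\nu-c'_t$. Then $\tau(c')=t$ exactly when $\nu_t\ge z$. Since $x_t\le c'_t+1$, the events $\tau(x)=t$ and $G$ together force $z-1\le\nu_t\le q$. Apply (1) and average. □

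**Comparison with earlier proofs.** When $\delta_1=\delta_2=0$, the event $G$ is certain, and what remains is the argument of [3] with its two shifts made one after the other. We claim nothing new for that case.

For positive $\delta_1,\delta_2$, the proof in [1] has three further components:

- a change of two variables, governed by the difference of two noisy maxima;
- an application of Definition 4.1 to a $[0,1]$-valued function rather than a set;
- a clipping of the inner integral at 1, which keeps $\delta_1$ from being multiplied by $e^{\varepsilon_2}$.

The constant shifts of [3, 4] remove the first component. A direct adaptation of those proofs still needs the other two, or a composition theorem that does their job. Above, both are replaced by the subtraction in (1). That inequality has no additive term for $e^{\varepsilon_1}$ to multiply, and the event $G$ does not involve $\nu$, so the threshold shift leaves it unchanged.

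### 4.1 Truncated Laplace

For $\varepsilon>0$ and $0<\delta\le 1/2$, the noise $TLap(\varepsilon,\delta)$ of Geng et al. [8] is supported on $[-L,L]$, where it has density
$$f(y)=\frac{\varepsilon\, e^{-\varepsilon|y|}}{2(1-e^{-\varepsilon L})},\qquad L=\frac1\varepsilon\log\Big(1+\frac{e^\varepsilon-1}{2\delta}\Big)\ge1 .$$
We have $f(y)\le e^{\varepsilon}f(y+1)$ outside the interval $(L-1,L]$, whose mass is $\frac{e^\varepsilon-1}{2(e^{\varepsilon L}-1)}=\delta$. The opposite shift is symmetric, so this noise is bound$(\varepsilon,\delta,L,1)$. The cut in our proof is at $q=L-1$.

**Corollary 4.3.** *With $\rho_1=\rho_2=TLap(\varepsilon,\delta)$, the algorithm $AT_s$ is $(2\varepsilon,(w+1)\delta)$-DP, and part 2 of Theorem 4.2 holds with $A=2L$.*

The additive term is half of that in [1, Corollary 4.4].

## 5 Bounds on the accuracy of the algorithm

### 5.1 False positives

The statement in [1] asserts $c_t\ge k-A$ at *every* step with output *true*. This can fail, because counts may fall while the algorithm keeps repeating *true*.

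For a counterexample, take the sample parameters of [1], namely $w=168$, $k=50$ and $A=25$, and let $s=168$ and $T\ge170$. Suppose 76 users join at step 1 and there are no other joins. Then $c_{168}=76>k+A$, so almost surely $o_{168}$ is *true*, and therefore so is $o_{169}$. But $c_{169}=S_{agg}[2,169]=0<k-A$.

The bound that holds for every *true* output uses a longer interval. If $o_t$ is *true*, then $s\le\tau(c)\le t$, so the window ending at $\tau(c)$ lies inside $[s-w+1,t]$. By Theorem 4.2, almost surely
$$S_{agg}[s-w+1,t]\ \ge\ c_{\tau(c)}\ \ge\ k-A .$$
If the counts do not decrease within the block, then $c_t\ge c_{\tau(c)}$, and the bound printed in [1] holds as well.

### 5.2 False negatives

Every *false* output comes from a comparison made at that same step. The bound $c_t\le k+A$ therefore holds exactly as stated in [1].
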